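# Learning from Many Noisy Sources: The Exact Threshold for Sharing Samples under Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of multi-distribution learning under Massart noise, where the learner must come within $\varepsilon$ of the Bayes error of each of $k$ sources. For a class of VC dimension $d$ and fixed $\varepsilon$, the best known lower bound grows as $k\sqrt d+d$ and the best known upper bound as $kd$. We show that $kd$ is the right answer. This is one case of an exact threshold. Suppose that the noise is at most $\eta$ and that every example carries $m$ independent labels. We give an explicit number $\Delta_m(\eta)$, with $\Delta_1=\eta$ and $\Delta_2=\eta^2/(4-4\eta)$, that separates two regimes. For $\varepsilon$ above it, the complexity is $\widetilde\Theta((k+d)/\varepsilon)$. For $\varepsilon$ below it, learning each source separately is optimal up to logarithmic factors. The threshold comes from the maximum uncertainty response, a principle from multi-agent imitation learning.

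## 1 Introduction

A classifier often has to serve several populations, such as hospitals, devices or demographic groups. Multi-Distribution Learning (MDL) asks how many examples are needed to do well on all $k$ sources. In the realizable and agnostic settings the answer grows as $k+d$, far below the cost $kd$ of treating the sources one at a time (Blum et al., 2017; Haghtalab et al., 2022; Zhang et al., 2024; Peng, 2024).

Label noise introduces a new difficulty. To save samples, the learner must find the sources on which it is still wrong. However, a source with a high error rate may simply be noisy.

We consider sources that share a Bayes classifier $f^\star$ and have label noise at most $\eta$. The goal is to output classifiers $\hat f_1,\dots,\hat f_k$ with
$$\max_{i\le k}\ \big\{\mathrm{err}_i(\hat f_i)-\mathrm{err}_i(f^\star)\big\}\le\varepsilon .$$
Hanashiro, Shetty and Jaillet (2026) introduced this problem under the name MDL-Mass. They found the optimal rates for two weaker benchmarks, which compare with $\eta$ or with the largest Bayes error. For MDL-Mass they proved a lower bound containing the term $k\sqrt d/\varepsilon$. Their bound matches separate learning when $d\lesssim1/\varepsilon$. For larger $d$, it leaves open whether sharing helps at all.

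Our starting point is a different problem with the same obstacle. Freihaut et al. (2025) imitate a stochastic expert against an opponent whose best response is unknown. They replace it by the *maximum uncertainty response*, which seeks the states where learner and expert differ most. Two expert queries at the same state give an unbiased estimate of this difference, however random the expert is. We treat the sources as the opponent's deviations and look for the best uncertainty reward that $m$ labels can estimate. The answer is a Chebyshev polynomial. It yields an algorithm, and the certificate of its optimality yields the hard instances.

Our contributions are the following.

1. We settle the sample complexity of MDL-Mass up to logarithmic factors (Corollary 3.2). For fixed $\eta<1/2$, $\varepsilon\le\eta/2$ and $d\gtrsim\log k$, it is $\Theta(kd\log(1/\varepsilon)/\varepsilon)$, which is tight up to constants.
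2. We show that separate learning remains optimal with $m$ labels per example whenever $\varepsilon$ is below $\Delta_m(\eta)$ (Theorem 3.1).
3. Above $\Delta_m(\eta)$, we give an algorithm that uses $\widetilde{\mathcal O}((k+d)/\varepsilon)$ examples and $\mathcal O(\log k)$ calls to empirical risk minimization (ERM). It also returns a single classifier for all sources (Theorem 4.1).
4. With one label and marginals uniform on at most $d$ points, we show that the cost per source is $d^{1-1/m}$, where $m$ is the first index with $\Delta_m(\eta)<\varepsilon$ (Theorem 4.2). Thus $\sqrt d$ is the first step of a staircase of exponents.

**Table 1.** Number of examples for a fixed noise bound $\eta<1/2$ and fixed $m$. In our rows, $\varepsilon$ is separated from the threshold by an arbitrarily small constant factor.

| Result | Labels | Condition | Examples |
|---|---|---|---|
| Separate ERM | 1 | none | $\mathcal O\big(k(d\log\frac1\varepsilon+\log k)/\varepsilon\big)$ |
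| Hanashiro et al. (2026) | 1 | $\eta=0.49$ | $\Omega\big(\frac d\varepsilon+k\min\{\frac1{\varepsilon^2},\frac d\varepsilon\}+\frac{k\sqrt d}{\varepsilon}\big)$ |
| **Corollary 3.2** | 1 | $\varepsilon<\eta$ | $\Omega\big(kd\log(\frac1\varepsilon)/\varepsilon\big)$ |
| **Theorem 3.1** | $m$ | $\varepsilon<\Delta_m(\eta)$ | $\Omega\big(kd\log(\frac1\varepsilon)/\varepsilon\big)$ |
| **Theorem 4.1** | $m$ | $\varepsilon>\Delta_m(\eta)$ | $\widetilde{\mathcal O}\big((k+d)/\varepsilon\big)$ |

## 2 Preliminaries

**Sources.** Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$. Source $i\in[k]$ has a marginal $D_i$ on $\mathcal X$ and *rates* $\pi_i(x)=\mathbb P_i(Y=1\mid x)$. For a known $\eta\in(0,1/2]$, we assume that some $f^\star\in\mathcal F$ satisfies
$$\mathbb P_i(Y\ne f^\star(x)\mid x)\le\eta\qquad\text{for all } i,x. \tag{1}$$
A randomized classifier $g:\mathcal X\to[0,1]$ has excess error
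$$R_i(g)=\mathbb E_{D_i}\big[|2\pi_i-1|\,|g-f^\star|\big]=\mathbb E_{D_i}\big[g(1-2\pi_i)+(2\pi_i-1)_+\big]. \tag{2}$$
For deterministic $f$, let $p_{i,f}(x)=\mathbb P_i(Y\neq f(x)\mid x)$. It lies in $[0,\eta]\cup[1-\eta,1]$, and $R_i(f)=\mathbb E_{D_i}(2p_{i,f}-1)_+$.

**Learning with $m$ labels.** At each step the learner chooses a source $i$. It receives one *example*, consisting of $X\sim D_i$ and $m$ independent $\mathrm{Ber}(\pi_i(X))$ labels. After at most $N$ steps it outputs $\hat f_1,\dots,\hat f_k$, and it *succeeds* if $\max_iR_i(\hat f_i)\le\varepsilon$.

Let $N_m$ be the least $N$ such that every class of VC dimension at most $d$ has a learner that succeeds with probability $0.99$ on every instance satisfying (1). MDL-Mass is the case $m=1$.

**Separate learning.** Write
$$\gamma=1-2\eta,\qquad \gamma_\varepsilon=\max\{\gamma,\varepsilon\},\qquad \Lambda=\log(2+\gamma/\varepsilon).$$
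Running ERM on each source (Lemma E.3) gives
$$N_m\le N_1\le C\,\frac{k\,(d\Lambda+\log 2k)}{\varepsilon\gamma_\varepsilon}. \tag{3}$$

**The threshold.** With $T_m$ the Chebyshev polynomial of the first kind, define
$$\Delta_m(\eta)=\max_{1-\eta\le p\le1}\ \frac{2(2p-1)}{1+T_m(2p/\eta-1)} . \tag{4}$$
This sequence decreases strictly to zero and begins with $\Delta_1=\eta$ and $\Delta_2=\eta^2/(4-4\eta)$ (Lemma E.1).

## 3 On the sample complexity below the threshold

Our first result shows that (3) is essentially optimal below $\Delta_m(\eta)$.

**Theorem 3.1.** *For every $m\ge1$ and $\alpha\in(0,1/2]$ there are $c,d_0>0$ with the following property. If $k\ge1$, $d\ge d_0$, $\eta\in(0,1/2]$ and $0<\varepsilon\le(1-\alpha)\Delta_m(\eta)$, then*
$$N_m\ \ge\ c\,\frac{kd}{\varepsilon\gamma_\varepsilon}\cdot\frac{\Lambda}{\log(1/\eta)}\ \ge\ \frac c2\cdot\frac{kd}{\varepsilon\gamma_\varepsilon}.$$
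*This holds even if the learner knows the marginals, outputs randomized classifiers, and only has to succeed with probability $2/3$.*

*Proof sketch.* In a null source, $f^\star=0$ and the rates are drawn from a law $\nu$ on $[0,\eta]$. In a planted source, a fraction $w$ of the points has $f^\star=1$ and rate $p\ge1-\eta$. We lower the remaining rates so that the first $m$ moments still equal those of $\nu$. For the best $p$, Chebyshev interpolation allows this as long as $w(2p-1)\le\Delta_m(\eta)$.

The labels alone then have the same law in both sources, so the learner must detect their dependence on $x$. We choose the positive set from a pairwise independent family of VC dimension at most $d$. A second moment argument shows that detecting this set takes as many examples, up to a constant, as identifying it. Finally, we plant only one source, which forces the learner to pay this price on every source. The full proof is in Appendix B. ∎

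Together with (3), Theorem 4.1 and Remark 4.1, this resolves the original problem.

**Corollary 3.2 (MDL-Mass).** *Fix $\alpha\in(0,1/2]$, and let $d\ge d_0$ and $\varepsilon\le1/8$. Then*
$$N_1=\begin{cases}\widetilde\Theta\big(kd/(\varepsilon\gamma_\varepsilon)\big)&\text{if }\varepsilon\le(1-\alpha)\eta,\\[2pt] \widetilde\Theta\big((k+d)/\varepsilon\big)&\text{if }\eta\le(1-\alpha)\varepsilon.\end{cases}$$
*In the first case, if $\eta$ is bounded away from zero and $\log k=\mathcal O(d\Lambda)$, then $N_1=\Theta\big(kd\Lambda/(\varepsilon\gamma_\varepsilon)\big)$.*

**Remark 3.1.** The first case is the new one. The second also follows from the guarantee of Hanashiro et al. (2026) against the benchmark $\eta$. The corollary shows that their benchmark marks the limit of sharing. Asking for excess error $0.99\eta$ removes its benefit, however small $\eta$ is.

## 4 Avoiding the product $kd$ with the maximum uncertainty response

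The excess error is the mean of $(2p_{i,f}-1)_+$. With $m$ labels, only polynomials in $p_{i,f}$ of degree at most $m$ have unbiased estimators. Following Freihaut et al. (2025), we replace the quantity of interest by an upper bound that can be estimated. With $\Delta=\Delta_m(\eta)$, define
$$u(p)=\frac\Delta2\Big(1+T_m\big(2p/\eta-1\big)\Big)=\sum_{j=0}^m c_jp^j,\qquad W_i(f)=\mathbb E_{D_i}\,u(p_{i,f}).$$
We call $W_i(f)$ the *uncertainty* of $f$ on source $i$. If $Z$ of the $m$ labels of an example disagree with $f(X)$, then the *uncertainty reward*
$$U=\sum_{j=0}^m c_j\binom Zj\Big/\binom mj \tag{5}$$
has mean $W_i(f)$. Lemma C.1 shows that
$$R_i(f)\ \le\ W_i(f)\ \le\ \Delta+m12^m R_i(f). \tag{6}$$
Hence low uncertainty certifies $f$, and uncertainty above $\Delta$ proves that $f$ can be improved.

For $m=1$, $U$ is the zero-one loss. For $m=2$, we have $u(p)=(p-\eta/2)^2/(1-\eta)$. Up to scaling and symmetrization, $U$ is then exactly the two-query reward of Freihaut et al. (2025), applied to the policy that plays $f(x)$ with probability $1-\eta/2$.

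### 4.1 An algorithm with $m$ labels per example

Algorithm 1 uses a soft response, which doubles the weight of every source with high uncertainty. The doubling scheme is that of Chen et al. (2018) and Nguyen and Zakynthinou (2018). The parameters are
$$\kappa=\frac{\varepsilon-\Delta}4,\qquad \beta=\frac\alpha8,\qquad \xi=\frac{\beta\kappa}{4m12^m},$$
$$\tau=\Big\lceil\frac{2\log_2 2k}\beta\Big\rceil,\qquad n_{\rm test}=\Big\lceil\frac{80\cdot72^m\log(2k\tau/\delta)}{\alpha^2\varepsilon}\Big\rceil .$$
The sample size $n_{\rm ERM}$ is defined in Lemma E.3.

> **Algorithm 1: Maximum Uncertainty Response for MDL**
>
> Set $F_i=0$ for all $i$. For $t=1,\dots,\tau$:
>
> 1. Let $\mu_t(i)\propto2^{F_i}$.
> 2. Draw $n_{\rm ERM}(\xi,\delta/2\tau)$ examples from the $\mu_t$-mixture of the sources. Let $f_t\in\mathcal F$ minimize the empirical error on their first labels.
> 3. For each $i$, let $\widehat W_i$ be the average of (5) for $f_t$ over $n_{\rm test}$ fresh examples from source $i$.
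> 4. If $\widehat W_i>\Delta+2\kappa$, *flag* source $i$ and increase $F_i$ by one.
>
> Return as $\hat f_i$ any $f_t$ from a round in which $i$ was not flagged. Also return $g=(\bar f-\beta)/(1-2\beta)$, clipped to $[0,1]$, where $\bar f=\frac1\tau\sum_tf_t$.

**Theorem 4.1.** *Let $\alpha\in(0,1/2]$ and $\varepsilon,\delta\in(0,1)$, and suppose that $\Delta_m(\eta)\le(1-\alpha)\varepsilon$. With probability at least $1-\delta$, Algorithm 1 satisfies $R_i(\hat f_i)\le\varepsilon$ and $R_i(g)\le\varepsilon$ for all $i$. It uses at most*
$$C_{m,\alpha}\,\log(2k)\,\frac{d\log(2/\varepsilon)+k\log(2k/\delta)}{\varepsilon}$$
*examples, where $C_{m,\alpha}$ depends only on $m$ and $\alpha$.*

The proof is in Appendix C. Since $\alpha$ is arbitrary in Theorems 3.1 and 4.1, the threshold (4) is exact, including its constant.

**Remark 4.1.** For $\varepsilon\le1/8$ the rate is optimal up to logarithms, because $\Omega((k+d)/\varepsilon)$ examples are needed even without noise. Appendix C recalls the argument.

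### 4.2 Avoiding repeated labels thanks to collisions

If the supports are small, points repeat by chance, and Algorithm 1 can be run with one label per example. Let $N^{\rm unif}(n)$ denote $N_1$ restricted to instances in which each $D_i$ is uniform on an unknown set of at most $n$ points.

**Theorem 4.2.** *Fix $m\ge2$, $\eta$ and $\varepsilon$ with $\Delta_m(\eta)<\varepsilon<\Delta_{m-1}(\eta)$. For all sufficiently large $n$, all $k\geq 1$ and all $d\ge3\log_2n$,*
$$\Omega\Big(k\min\Big\{\frac d{\log n},\,n^{1-1/m}\Big\}\Big)\ \le\ N^{\rm unif}(n)\ \le\ \widetilde{\mathcal O}\Big(d+k\min\{d,\,n^{1-1/m}\}\Big).$$
*The constants depend only on $m$, $\eta$ and $\varepsilon$.*

The proof is in Appendix D. For $n=d$ and $k\ge d^{1/m}$, the complexity is $\widetilde\Theta(kd^{1-1/m})$. On such instances, the rate $k\sqrt d$ is therefore correct when $\eta^2/(4-4\eta)<\varepsilon<\eta$. Higher accuracy costs $kd^{2/3}$, then $kd^{3/4}$, and so on.

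## 5 Numerical Illustration

Table 2 evaluates formula (4). At $\eta=0.1$, a second label lowers the threshold for sharing by a factor of $36$. For every $\eta$ we have $\Delta_m(\eta)\le m^{-2}$. Thus $m>\varepsilon^{-1/2}$ labels make the complexity additive in $k$ and $d$ even without a noise margin.

**Table 2.** Values of $\Delta_m(\eta)$, to two significant digits.

| | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|
| $\eta=0.10$ | $0.10$ | $0.0028$ | $0.000082$ |
| $\eta=0.25$ | $0.25$ | $0.021$ | $0.0021$ |
| $\eta=0.50$ | $0.50$ | $0.13$ | $0.052$ |

## 6 Conclusion and Future Directions

Sources with Massart noise can share samples down to excess error $\Delta_m(\eta)$ and, in the worst case, no further. With one label, this closes the gap between $k\sqrt d$ and $kd$. Three questions remain.

**The critical window.** Our constants depend on $\alpha$ and grow exponentially with $m$. We do not determine the rate as $\varepsilon/\Delta_m(\eta)\to1$, or when $m$ grows with $1/\varepsilon$.

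**Specific classes.** Theorem 3.1 concerns the worst class of a given VC dimension. It would be useful to know which parameter of a given class determines the cost per source.

**Sequential decisions.** In imitation learning, the sources are the occupancy measures of exponentially many policies. A natural next step is to maximize the reward (5) by reinforcement learning, in order to imitate a noisy expert robustly.

## Contents of Appendix

Appendix A discusses related work. Appendices B, C and D prove Theorems 3.1, 4.1 and 4.2. Appendix E collects the auxiliary results.

## A Related Work

**Multi-distribution learning.** Blum et al. (2017) introduced the realizable problem. Haghtalab et al. (2022), Zhang et al. (2024) and Peng (2024) determined the agnostic rate, and Zhang and Zhou (2025) study label complexity. The closest work is Hanashiro et al. (2026). We take from them the problem, the observation that certification is the bottleneck, and the device of hiding one planted source among null sources. The hard instances below and the threshold (4) are, to our knowledge, new.

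**Repeated labels.** The idea of steering data collection by a repeated-query estimate of the learner's discrepancy is taken from Freihaut et al. (2025). Repeated queries are also used to denoise labels in active learning (Kääriäinen, 2006). Tian et al. (2017) and Lee and Valiant (2021) estimate properties of a population of coins from a few flips of each, which is close to our testing step.

**Lower bound techniques.** The duality between polynomial approximation and moment matching is classical (Lepski et al., 1999; Wu and Yang, 2019). Raskhodnikova et al. (2009) derive bounds of the form $n^{1-1/m}$ from matching moments. Our truncated likelihood ratio argument is a form of soft covering (Han and Verdú, 1993). Diakonikolas and Kane (2022) use Massart noise to make labels look independent of examples, in a computational lower bound. Bounds nearly linear in $d$ are known for other certification tasks (Goldwasser et al., 2021; Blais et al., 2021).

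## B Proof of the lower bound

We first prove a bound for a general choice of rates, and then choose the rates.

**Proposition B.1.** *Let $\alpha\in(0,1/2]$, $0\le a<b\le\eta$, and $p\in[1-\eta,1]$ with $p>1/2$. Let $w^\star$ and $J$ be as in Lemma E.2. Put*
$$w_0=\frac{\varepsilon}{(1-\alpha)(2p-1)},\qquad\rho=\frac{p-a}{2p-1},\qquad y=2\lceil\log_2(4/\alpha)\rceil+6,\qquad r=\lfloor d/y\rfloor .$$
*Suppose that $w_0\le w^\star$ and $r\ge30+2\log_2(2\rho)$. Then, for some class of VC dimension at most $d$ and some fixed marginals, every learner that succeeds with probability $2/3$ has budget*
$$N\ge\frac{k\,r\log(4/w_0)}{2000\,w_0J}.$$

*Proof.* Let $q$ be the least power of two with $q\ge2/(\alpha w_0)$. Set $s=\lfloor qw_0\rfloor$ and $w=s/q$. Then $q\ge4/w_0\ge4$, $1\le s<4/\alpha$ and $(1-\alpha/2)w_0\le w\le w_0$. Since $1-\alpha\le(1-\alpha/2)^2$,
$$\varepsilon\le(1-\alpha/2)\,w(2p-1). \tag{7}$$
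Also $\rho\ge1/2$, so $r\ge30$. Take $\nu,\nu_w,Q,Q_0,Q_1$ from Lemma E.2, and let
$$\ell=\Big\lfloor\frac{r\log q}{40\,wJ}\Big\rfloor .$$
It suffices to rule out a learner with budget $N\le N_0:=k(\ell+1)/50$.

**Step 1: the class.** The domain consists of $k$ disjoint blocks. Each is a copy of $\mathbb F_q\times\mathbb F_q^r\times[B]$, where $B$ is chosen in Step 2. The marginal $D_i$ is uniform on block $i$.

Fix $S\subset\mathbb F_q$ with $|S|=s$. For $\theta\in\mathbb F_q^r$, define on a block
$$f_\theta(x_0,x',j)=\mathbf 1\{x_0+\langle\theta,x'\rangle\in S\}.$$
Let $f_{i,\theta}$ equal $f_\theta$ on block $i$ and zero elsewhere, and let $\mathcal F=\{f_{i,\theta}\}$. For $\theta\ne\theta'$, the vectors $(1,\theta)$ and $(1,\theta')$ are linearly independent. Hence, for uniform $X$, the variables $f_\theta(X)$ are pairwise independent with mean $w$.

We now bound the VC dimension. A shattered set lies in one block, because it must admit the all-ones pattern. On $v=ry$ points of a block, the pattern of $f_\theta$ is determined by which of $vs$ affine functions of $\theta$ vanish.

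Among the vanishing functions, choose a maximal subset with linearly independent linear parts. It has at most $r$ members. It also determines the pattern, since a function vanishes at $\theta$ exactly when it vanishes on the common zero set of this subset. Counting the zero function too, the number of patterns is at most
$$1+\sum_{j\le r}\binom{vs}j\le1+(eys)^r\le(2eys)^r<2^{v},$$
where the last step uses $2^y>2eys$. So the VC dimension is less than $v\le d$.

**Step 2: planted instances and ideal experiments.** The planted instance $(i,\theta)$ has rate $p$ wherever $f_{i,\theta}=1$. All other rates are drawn independently, from $\nu_w$ in block $i$ and from $\nu$ in the other blocks. Every realization satisfies (1) with $f^\star=f_{i,\theta}$. So the learner's output $g$ for source $i$ has $R_i(g)\le\varepsilon$ with probability at least $2/3$.

Let $\bar\pi\in[a,b]$ be the mean of $\nu_w$, and let $\pi_\theta=\bar\pi+(p-\bar\pi)f_\theta$ be the expected rate on block $i$. Define
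$$\bar R_\theta(g)=w(2p-1)+\mathbb E_{D_i}[g(1-2\pi_\theta)].$$
By (2), $R_i(g)-\bar R_\theta(g)$ is the block average of the terms $2g(x)(\pi_\theta(x)-\pi_i(x))\in[-1,1]$. Given the learner's observations and coins, the terms at undrawn points are independent and centered. Therefore
$$\mathbb E\,|R_i(g)-\bar R_\theta(g)|\le N_0/B+1/\sqrt B .$$

In the *ideal experiment* $\mathbb P_{i,\theta}$, all examples are independent. Their label vectors have law $Q_{f_\theta(X)}$ for source $i$ and law $Q$ for the other sources. This experiment can be coupled with the planted one until some point is drawn twice, which has probability at most $N_0^2/B$.

Call $g$ *good for $\theta$* if $\bar R_\theta(g)\le(1-\alpha/4)w(2p-1)$. By (7) and Markov's inequality, we can fix $B$, independently of the learner, so large that
$$\mathbb P_{i,\theta}(g\text{ is good for }\theta)\ge0.6\qquad\text{for all }i,\theta. \tag{8}$$

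**Step 3: a classifier is good for few $\theta$.** The average of $\pi_\theta$ over the block equals the mean of $\nu$, which is at most $1/2$. Hence
$$\bar R_\theta(g)\ge w(2p-1)-2(p-\bar\pi)\,\mathbb E_{D_i}[g(f_\theta-w)].$$
So if $g$ is good for $\theta$, then $\mathbb E_{D_i}[g(f_\theta-w)]\ge\alpha w/(8\rho)$.

The functions $f_\theta-w$ are orthogonal and have squared norm at most $w$. Bessel's inequality gives $\sum_\theta\big(\mathbb E_{D_i}[g(f_\theta-w)]\big)^2\le w$. The number of $\theta$ for which $g$ is good is therefore at most
$$\frac{64\rho^2}{\alpha^2w}\le16\rho^2q^3\le0.1\,q^{r/2}. \tag{9}$$
Here we used $1/w\le q$, $1/\alpha\le q/2$ and $q^{r/2-3}\ge2^{r-6}\ge160\rho^2$.

**Step 4: likelihood ratios.** Let $\mathbb P_0$ be the experiment in which every source produces independent examples, with label law $Q$ independent of $X$. Let $M_i$ be the number of examples drawn from source $i$. By Markov's inequality, some $i$ has $\mathbb P_0(M_i>\ell)\le1/50$. Fix this $i$.

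Draw the first $\ell$ examples $(X_j,\mathbf Y_j)$ of source $i$ in advance. Together with the other sources' examples and the learner's coins, they determine whether $M_i>\ell$. They also determine $g$ when $M_i\le\ell$. On these variables, the density of $\mathbb P_{i,\theta}$ with respect to $\mathbb P_0$ is
$$L_\theta=\prod_{j\le\ell}\frac{Q_{f_\theta(X_j)}(\mathbf Y_j)}{Q(\mathbf Y_j)} .$$
For $\theta\neq\theta'$, condition on the labels. Pairwise independence and the identity $Q=wQ_1+(1-w)Q_0$ then give $\mathbb E_0[L_\theta L_{\theta'}]=1$.

By Lemma E.2, $\mathbb E_{i,\theta}\log L_\theta\le\ell wJ$. The negative part of $\log L_\theta$ has expectation at most $\max_{x\leq 1} x\log(1/x)<1$. Since $r\log q\ge40$, Markov's inequality yields
$$\mathbb P_{i,\theta}\big(L_\theta>q^{r/2}\big)\le\frac{2(\ell wJ+1)}{r\log q}\le0.1. \tag{10}$$
Let $\tilde L_\theta=L_\theta\mathbf 1\{L_\theta\le q^{r/2}\}$ and $\bar L=q^{-r}\sum_\theta\tilde L_\theta$. Separating diagonal and off-diagonal terms gives $\mathbb E_0\bar L^2\le q^{-r/2}+1\le2$.

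**Step 5: conclusion.** We apply (10), and then Cauchy–Schwarz and (9):
$$
\begin{aligned}
q^{-r}\sum_\theta\mathbb P_{i,\theta}(g\text{ good for }\theta)
&\le0.1+\mathbb E_0\big[\bar L\,\mathbf 1\{M_i>\ell\}\big]+q^{-r}\,\mathbb E_0\sum_\theta\tilde L_\theta\,\mathbf 1\{M_i\le\ell,\ g\text{ good for }\theta\}\\
&\le0.1+\sqrt{2/50}+0.1=0.4 .
\end{aligned}
$$
This contradicts (8). ∎

*Proof of Theorem 3.1.* Let $\omega=2/(1+T_m(3))$. We apply Proposition B.1 in two cases.

*Case 1: $\gamma_\varepsilon\ge\omega/12$.* Take $[a,b]=[0,\eta]$, and let $p$ attain the maximum in (4). Then $w^\star(2p-1)=\Delta_m(\eta)$, so $w_0\le w^\star$. Moreover, $2p-1\ge\max\{\gamma,\Delta_m(\eta)\}\ge\gamma_\varepsilon$. This gives $\rho\le12/\omega$ and $w_0\le24\varepsilon/\omega$. By Lemma E.1, $w^\star\ge\Delta_m(\eta)\ge2(\eta/4)^m$, so we may take $J=5m\log(1/\eta)$.

*Case 2: $\gamma_\varepsilon<\omega/12$.* Let $h=\max\{\gamma,2\varepsilon/\omega\}$, so that $h\le2\gamma_\varepsilon/\omega<1/6$. Take
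$$a=\frac{1-3h}2,\qquad b=\frac{1-h}2,\qquad p=\frac{1+h}2 .$$
Then $a>1/4$, $b\le\eta$, $p\ge1-\eta$ and $\rho=2$. Also $w^\star=\omega$ and $w_0\le2\varepsilon/h\le\omega$. We may take $J=24mh^2$, which gives $w_0J\le48m\varepsilon h$.

In both cases $\rho$ is bounded in terms of $m$, so the condition on $r$ holds for $d\ge d_0(m,\alpha)$. In both cases,
$$w_0J\le C_m\,\varepsilon\gamma_\varepsilon\log(1/\eta),\qquad 4/w_0\ge\max\{4,2\gamma/\varepsilon\}\ge2+\gamma/\varepsilon .$$
Proposition B.1 now gives the first inequality of the theorem.

For the second, we check that $\Lambda\ge\frac12\log(1/\eta)$. If $\eta\ge1/4$, this follows from $\Lambda\ge\log2$. If $\eta<1/4$, then $\gamma\ge1/2$ and $\varepsilon\le\eta$, so $\Lambda\ge\log(1/(2\eta))\ge\frac12\log(1/\eta)$. ∎

## C Analysis of Algorithm 1

**Lemma C.1 (Properties of the reward).** *For every source $i$ and deterministic classifier $f$, inequality (6) holds, and*
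$$\mathbb EU=W_i(f),\qquad|U|\le12^m,\qquad\mathbb EU^2\le72^m\big(W_i(f)+\Delta\big).$$

*Proof.* Write $1+T_m(2t-1)=\sum_ja_jt^j$. The polynomial $T_m(2t-1)$ has $m$ positive roots, so its coefficients alternate in sign. Their absolute values therefore sum to $|T_m(-3)|$, and $\sum_j|a_j|\le1+T_m(3)\le6^m$. Since $c_j=\frac\Delta2a_j\eta^{-j}$ and $\Delta\le2(2\eta)^m$, we obtain $\sum_j|c_j|\le12^m$. In particular, $u$ is $m12^m$-Lipschitz on $[0,1]$.

On $[0,\eta]$ we have $0\le u\le\Delta$. On $[1-\eta,1]$, definition (4) gives $u(p)\ge2p-1$. On the same interval,
$$u(p)\le u(\eta)+m12^m(p-\eta)\le\Delta+m12^m(2p-1).$$
Averaging over $D_i$ proves (6).

Now condition on $X$, and put $p=p_{i,f}(X)$. The variable $V_j=\binom Zj/\binom mj$ lies in $[0,1]$ and has mean $p^j$. This gives the claims on $\mathbb EU$ and $|U|$, and also $\mathbb E[V_j^2\mid X]\le p^j$.

Let $v=\max\{p,\eta\}$, so that $\sqrt v/\eta\ge1$. By Minkowski's inequality,
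$$\mathbb E[U^2\mid X]\le\Big(\frac\Delta2\,6^m\big(\sqrt v/\eta\big)^m\Big)^2\le72^m\cdot\frac\Delta2\Big(\frac v\eta\Big)^m .$$
If $p\le\eta$, the right side is at most $72^m\Delta$. If $p>\eta$, then $T_m(2p/\eta-1)\ge(p/\eta)^m$, so it is at most $72^mu(p)$. Averaging over $X$ completes the proof. ∎

*Proof of Theorem 4.1.* The assumption gives $\kappa\ge\alpha\varepsilon/4$.

**The tests.** Fix a round $t$ and a source $i$, and condition on $f_t$. Put $W=W_i(f_t)$ and $x=|W-\Delta-2\kappa|$. Suppose that $x\ge\kappa$. Then $W+\Delta\le x+2\varepsilon\le9x/\alpha$. By Bernstein's inequality and Lemma C.1, $\widehat W_i$ falls on the wrong side of $\Delta+2\kappa$ with probability at most
$$\exp\Big(-\frac{n_{\rm test}\,x^2}{18\cdot72^mx/\alpha+\frac43\cdot12^mx}\Big)\le\exp\Big(-\frac{n_{\rm test}\,\alpha^2\varepsilon}{80\cdot72^m}\Big)\le\frac\delta{2k\tau}.$$
By (6) and a union bound, with probability at least $1-\delta/2$ the following hold in all rounds:
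$$i\text{ flagged}\ \Rightarrow\ R_i(f_t)\geq\frac{\kappa}{m12^m},\qquad i\text{ not flagged}\ \Rightarrow\ R_i(f_t)\le\Delta+3\kappa=\varepsilon-\kappa. \tag{11}$$

**Each source is rarely flagged.** A mixture of the sources satisfies (1) with the same $f^\star$. By Lemma E.3, with probability at least $1-\delta/2$ we have $\sum_i\mu_t(i)R_i(f_t)\le\xi$ in all rounds.

On both events, (11) shows that the flagged sources have $\mu_t$-mass at most $\beta/4$. So $\sum_i2^{F_i}$ grows by a factor of at most $1+\beta/4$ per round. At the end, every $i$ satisfies
$$F_i\le\log_2k+\beta\tau/2\le\beta\tau .$$
In particular, each source has an unflagged round, and $R_i(\hat f_i)\le\varepsilon$.

**The single classifier.** Whether $f^\star(x)$ is $0$ or $1$, clipping gives
$$|g-f^\star|\le\frac{(|\bar f-f^\star|-\beta)_+}{1-2\beta}\le\frac1{(1-2\beta)\tau}\sum_{t:\ i\text{ not flagged}}|f_t-f^\star| .$$
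By (2) and (11), $R_i(g)\le(\varepsilon-\kappa)/(1-\alpha/4)\le\varepsilon$.

**The number of examples.** The total is $\tau\big(n_{\rm ERM}(\xi,\delta/2\tau)+kn_{\rm test}\big)$, where $\xi\ge\alpha^2\varepsilon/(128m12^m)$. If $\eta\le1/4$, then $\gamma\ge1/2$. Otherwise, $\varepsilon\ge\Delta\ge2\cdot16^{-m}$ by Lemma E.1. In both cases $\max\{\gamma,\xi\}$ is bounded below in terms of $m$ and $\alpha$, and the stated bound follows. ∎

*Proof of Remark 4.1.* Without noise, repeated labels carry no information. For $\varepsilon\le1/8$ and confidence $0.99$, a single source already requires $(d-1)/(32\varepsilon)$ examples (Ehrenfeucht et al., 1989).

For the term $k/\varepsilon$, let $D_i$ put mass $2\varepsilon$ on a point $x_i$ and the rest on $x_0$. Let $\mathcal F$ consist of the zero function and the indicators of $x_1,\dots,x_k$. Suppose that $N\le k/(4\varepsilon)$ and $f^\star=0$. Then some $x_i$ remains unseen with probability at least $1/2$. So with probability at least $0.49$, it is unseen and $\hat f_i(x_i)=0$. This event has the same probability when $f^\star$ is the indicator of $x_i$, and there it is a failure. ∎

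## D Proof of Theorem 4.2

**Upper bound.** Draw one-label examples from a source until some point has appeared $m$ times. By symmetry, this point is uniform on the support. The stopping rule ignores the labels, so its $m$ labels are conditionally independent with the correct rate. We have thus simulated one example with $m$ labels.

On a support of size $n'$, the expected waiting time is asymptotic to $(m!)^{1/m}\Gamma(1+1/m)(n')^{1-1/m}$ (Klamkin and Newman, 1967). It is therefore at most $C_mn^{1-1/m}$ for all $n'\le n$.

Run Algorithm 1 with $\delta=1/200$, using this simulation afresh for each example in line 3. Line 2 needs only one label per example. The expected cost is $\widetilde{\mathcal O}(d+kn^{1-1/m})$. Stopping at $200$ times this bound adds at most $1/200$ to the failure probability. Taking the better of this learner and (3) proves the upper bound.

**Lower bound.** Apply Lemma E.2 with $m-1$ in place of $m$, with $[a,b]=[0,\eta]$, and with $p$ attaining $\Delta_{m-1}(\eta)$. Let $q$ be the largest power of two not exceeding $n$, and set
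$$w=\frac{\lfloor qw^\star\rfloor}q,\qquad t=\min\Big\{\Big\lfloor\frac d{\log_2q}\Big\rfloor,\,q\Big\},\qquad\ell=\min\Big\{t-2,\ \big\lfloor(q^{m-1}/20)^{1/m}\big\rfloor\Big\}.$$

Each of the $k$ blocks is now a copy of $\mathbb F_q$ with the uniform marginal. Fix $S\subset\mathbb F_q$ of size $wq$. For a polynomial $\theta$ of degree less than $t$, let $f_{i,\theta}(x)=\mathbf 1\{\theta(x)\in S\}$ on block $i$, and zero elsewhere. The class has at most $q^t\le2^d$ restrictions to a block, including the zero function. Since shattered sets lie in one block, its VC dimension is at most $d$.

In the null experiment, all rates are drawn independently from $\nu$. In planted experiment $i$, we draw $\theta$ uniformly and then draw the rates as in Step 2 of Appendix B. The rates in block $i$ are then $t$-wise independent, each with law $w\delta_p+(1-w)\nu_w$.

Suppose that $N\le k(\ell+1)/20$, and let $M_i$ again count the examples drawn from source $i$. Some $i$ has $M_i>\ell$ with null probability at most $1/20$.

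Among the first $\ell$ examples of this source, some point appears $m$ times with probability at most $\ell^m/q^{m-1}\le1/20$. For any other sequence of points, the labels have the same law in both experiments. Indeed, the rates of the drawn points are independent, and the probability of the labels at each point is a polynomial of degree at most $m-1$ in its rate. The other sources have the same law in both experiments. Hence $M_i>\ell$ has planted probability at most $1/10$.

Let $g$ be the output for source $i$ if $M_i\le\ell$, and zero otherwise. In the planted experiment, condition on the first $\ell$ examples of source $i$, the rates at their points, the other sources, and the learner's coins. This fixes $g$. Since $\ell+2\le t$, the remaining rates in block $i$ are pairwise independent and keep their law.

By (2), $R_i(g)$ is the block average of
$$e_x=g(x)(1-2\pi_i(x))+(2\pi_i(x)-1)_+\in[0,1].$$
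At an undrawn point, $\mathbb E\pi_i(x)\le1/2$, so $\mathbb Ee_x\ge w(2p-1)$. The contribution of the undrawn points thus has mean at least $(1-\ell/q)\,w(2p-1)$ and variance at most $1/q$.

As $n\to\infty$, this lower bound on the mean tends to $\Delta_{m-1}(\eta)>\varepsilon$, uniformly in $k$ and $d$. For large $n$, Chebyshev's inequality gives $\mathbb P(R_i(g)\le\varepsilon)\le1/10$. The learner therefore succeeds with probability at most $1/5$ on some valid instance. We conclude that $N^{\rm unif}(n)>k(\ell+1)/20$, which is the claim. ∎

## E Useful Results

**Lemma E.1.** *For $z\ge1$, we have $T_m(z)\ge z^m$ and $1+T_m(z)\le(2z)^m$. The sequence $\Delta_m(\eta)$ is strictly decreasing, with $\Delta_1=\eta$, $\Delta_2=\eta^2/(4-4\eta)$ and*
$$2(\eta/4)^m\le\Delta_m(\eta)\le\min\{2(2\eta)^m,\ m^{-2}\}.$$

*Proof.* The value $T_m(z)$ is the average of $(z\pm\sqrt{z^2-1})^m$, which is at least $z^m$ by convexity. The recurrence gives $T_{m+1}(z)\le2zT_m(z)$, so $T_m(z)\le2^{m-1}z^m$ and $1+T_m(z)\le(2z)^m$.

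The identity $T_m(\cosh x)=\cosh mx$ shows that $T_m(z)$ increases strictly with $m$ for $z>1$. The maximum in (4) is attained at some $p>1/2$, where $z=2p/\eta-1>1$. Hence $\Delta_m$ is strictly decreasing.

For $m=1$, the ratio in (4) is $\eta(2p-1)/p$, which is largest at $p=1$. For $m=2$ and $x=2p-1$, it is $\eta^2x/(x+1-\eta)^2$, which is largest at $x=1-\eta$.

Taking $p=1$ gives the lower bound on $\Delta_m$. The first upper bound follows from $z\ge1/(2\eta)$. For the second, convexity of $T_m$ on $[1,\infty)$ gives $T_m(z)\ge1+m^2(z-1)\ge1+2m^2(2p-1)$. ∎

**Lemma E.2 (Moment matching).** *Let $0\le a<b\le1/2<p\le1$, and put*
$$w^\star=\frac{2}{1+T_m\big(\frac{2p-a-b}{b-a}\big)}.$$
*There are probability measures $\nu$ and $\nu_w$ on $[a,b]$, for $0<w\le w^\star$, such that $\nu$ and $w\delta_p+(1-w)\nu_w$ have the same moments up to order $m$.*

*Let $Q,Q_0,Q_1$ be the laws of $m$ conditionally independent labels whose common rate is drawn from $\nu,\nu_w,\delta_p$, respectively. Then $Q=wQ_1+(1-w)Q_0$, and*
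$$I:=w\,\mathrm{KL}(Q_1\|Q)+(1-w)\,\mathrm{KL}(Q_0\|Q)\le wJ$$
*for any $J\ge\log(e/w^\star)$. If $a\ge1/4$, this also holds with $J=6m(p-a)^2$.*

*Proof.* Let $t_0>\dots>t_m$ be the points of $[a,b]$ at which $T(t)=T_m\big(\frac{2t-a-b}{b-a}\big)$ equals $(-1)^j$. By Lagrange interpolation, every polynomial $P$ of degree at most $m$ satisfies
$$P(p)=\sum_j\lambda_jP(t_j),\qquad\lambda_j=\prod_{l\ne j}\frac{p-t_l}{t_j-t_l}.$$
The sign of $\lambda_j$ is $(-1)^j$. Taking $P=1$ and $P=T$ gives $\sum_j\lambda_j=1$ and $\sum_j|\lambda_j|=T(p)$. Hence $\sum_{j\text{ even}}\lambda_j=1/w^\star$. It follows that
$$\nu=w^\star\sum_{j\text{ even}}\lambda_j\delta_{t_j}\qquad\text{and}\qquad\nu'=w^\star\delta_p+w^\star\sum_{j\text{ odd}}|\lambda_j|\delta_{t_j}$$
are probability measures with equal moments up to order $m$. Define $\nu_w$ by
$$w\delta_p+(1-w)\nu_w=\frac w{w^\star}\,\nu'+\Big(1-\frac w{w^\star}\Big)\nu .$$

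The probability of a label vector is a polynomial of degree $m$ in the rate, so $Q=wQ_1+(1-w)Q_0$. The case $w=w^\star$ also gives $Q\ge w^\star Q_1$. Therefore
$$I\le w\log\frac1{w^\star}+(1-w)\log\frac1{1-w}\le w\log\frac e{w^\star}.$$

Finally, suppose that $a\ge1/4$. We have $I=w\,\mathrm{KL}(Q_1\|Q_0)-\mathrm{KL}(Q\|Q_0)$. By convexity of the KL divergence and its bound by the $\chi^2$ divergence,
$$\mathrm{KL}(Q_1\|Q_0)\le m\max_{t\in[a,b]}\frac{(p-t)^2}{t(1-t)}\le6m(p-a)^2 .$$
∎

**Lemma E.3 (ERM; Massart and Nédélec, 2006; Giné and Koltchinskii, 2006).** *There is a universal constant $C$ such that the following holds under the usual measurability conditions. For a source satisfying (1) and a class of VC dimension at most $d$, ERM on*
$$n_{\rm ERM}(\varepsilon,\delta)=\Big\lceil C\,\frac{d\log(2+\gamma/\varepsilon)+\log(2/\delta)}{\varepsilon\max\{\gamma,\varepsilon\}}\Big\rceil$$
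*one-label examples has excess error at most $\varepsilon$ with probability at least $1-\delta$.*

For $\varepsilon\le\gamma$ this is the bounded-noise rate of the cited works. For $\varepsilon>\gamma$ it is the standard agnostic VC bound.
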